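# Mutation and Selection among Three Offspring Learn Every Distribution of OneMax Targets (and Two Offspring Do Not)

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyerson, Qiu and Miikkulainen showed that, under an expressive encoding, any distribution of phenotypes is approximated by the mutants of some genotype. Their genotypes are built from knowledge of the distribution. This paper shows that selection can find such genotypes.

Let targets in $\{0,1\}^n$ follow an arbitrary unknown distribution $\mu$, independently or with a known polynomial bound on the mixing time. Let fitness count the bits that match the current target. For each fixed $\lambda\ge3$ and each $\epsilon$, one polynomial-size encoding, independent of $\mu$, makes the $(1,\lambda)$-EA with single-point mutation learn $\mu$. From any initial genotype, at any time after $\mathrm{poly}(n,1/\epsilon)$ generations, the distribution of mutant phenotypes is pointwise within $\epsilon$ of $\mu$ with probability at least $1-\epsilon$. No encoding reaches precision $1/4$ for $\lambda\le2$. Under strictly elitist $(1+\lambda)$ selection, none gets below $1/(20\sqrt n)$.

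The construction has three further consequences. On independent targets, one encoding hits the target at a rate within $\epsilon$ of the best encoding designed for $\mu$. On modular targets, a trained genotype reaches unseen combinations of modules in time independent of $n$. Under lexicographic fitness, the best worst-case adaptation complexity for at most $m$ equally likely targets is exponential in $\min\{n,m^{1/\lfloor(\lambda-1)/2\rfloor}\}$.

## 1 Introduction

An evolutionary algorithm (EA) works well when its variation fits the problems it meets. Usually a designer supplies that fit. Meyerson, Qiu and Miikkulainen [13] proposed to keep the operators simple and let the fit accumulate in the genome. They proved that the genome has room for it: with an *expressive encoding*, every distribution of child phenotypes is approximately produced by some parent.

That is a representation theorem. Their proposal also needs a learning theorem, which says that evolution reaches the right parent without being told the distribution, and then keeps what it has learned. In changing environments they obtained results of this kind for two complementary targets. They left open more targets, unseen compositions of targets, the stability of complex genotypes, and an algorithm that runs without restarts.

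There is reason to doubt that a general learning theorem holds. Selection ranks phenotypes by their present fitness and does not see the variation they will produce. Mutation keeps eroding whatever the genome has stored.

This paper proves such a theorem for the fitness function and the notion of approximation used in [13]. The algorithm makes three children, flips one random bit in each, and keeps the best child. The results are as follows.

- **Universal learning.** One polynomial-size encoding learns every distribution of bit-matching targets, pointwise, in polynomial time and from every initial genotype (Theorem 4.4).
- **A sharp threshold.** Among $(1,\lambda)$-EAs and strictly elitist $(1+\lambda)$-EAs, this is possible to arbitrary precision exactly for the $(1,\lambda)$-EAs with $\lambda\ge3$ (Theorems 4.1 and 4.5).
- **Adaptation and generalization.** On independent targets, an encoding designed for the distribution has no appreciable long-run advantage in hitting them (Theorem 5.1). Independently flipping modules are learned and reused (Theorem 5.2).
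- **The value of more offspring.** Under lexicographic fitness no fixed $\lambda$ is universal. The exponent of the best adaptation complexity is determined up to a constant factor (Theorem 5.3).

The encodings are engineered, and the polynomials have large degree that grows with $\lambda$. The results concern what mutation and selection can do in principle.

## 2 Conceptual Framework

This section fixes the model and relates it to earlier work. In the positive results $\lambda$ is constant, and implicit constants and polynomials may depend on it.

### 2.1 Encodings and Mutation

Phenotypes lie in $Y=\{0,1\}^n$, with $n\ge2$. An *encoding* is a map $E:\{0,1\}^N\to Y$. *Single-point mutation* flips one uniformly random bit of a genotype $x$. The phenotype of the mutant has a distribution $Q_x$, the *mutant distribution* of $x$. Change of this distribution under selection is known as the evolution of evolvability [2].

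A *register* is a block of loci labelled by the elements of $\mathbb F_2^a$, each label being used equally often. Its value is the sum of the labels of its ones, as with the syndrome of a Hamming code. Flipping a random locus of a register makes its value uniform.

A *table encoding* uses the value of a register to index a list of $2^a$ phenotypes. If the probabilities of $\nu$ are multiples of $2^{-a}$, this gives an encoding on $2^a$ bits with $Q_x=\nu$ for every $x$.

### 2.2 Environments

An *environment* is a random sequence of targets $y_0,y_1,\ldots\in Y$, independent of the algorithm's random choices. Under target $y$, phenotype $z$ has fitness $f_y(z)=F(y\oplus z)$ for a fixed *shape* $F$. Unless stated otherwise the shape is **OneMax**, so that $f_y(z)$ counts the positions where $z$ and $y$ agree.

An environment has *law $\mu$ and lag $\ell$* if, for all $t\ge0$ and $h\ge1$, almost surely
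$$\Big\|\sum_{s=1}^h\big(\Pr[y_{t+s}=\cdot\mid y_0,\dots,y_t]-\mu\big)\Big\|_1\le\ell .$$
Independent draws from $\mu$ have lag $0$. Independent draws held for $p$ generations each have lag $2p$, and so do sequences of period $p$. A Markov chain with mixing time $p$ has lag $O(p)$.

Runtime theory for fitness that changes every generation has mainly treated direct encodings, for example with random positive weights and a fixed optimum [7]. In biology, models of development have been found to memorize past targets and generalize from them [10, 16, 19], and a linear model of modular goals has been solved [8]. These studies give no guarantee for arbitrary distributions. In the simulations of [10], rapid switching collapsed variation onto a single compromise phenotype. Work on bet-hedging identifies optimal variation [12], or learns it through a feedback rule built into inheritance [20].

### 2.3 Selection

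In generation $t$, the **$(1,\lambda)$-EA** makes $\lambda$ independent mutants of its parent $x_t$. A fittest one under $f_{y_t}$ becomes $x_{t+1}$, with ties broken uniformly (Appendix B). The **strict $(1+\lambda)$-EA** of [13] also evaluates the parent, and replaces it only by a strictly fitter child.

A generation is a *hit* if one of the phenotypes evaluated equals the target. If $\phi$ is the long-run frequency of hits, the *adaptation complexity* of [13] is $\mathbb E[1/\phi-1]$.

The closest general learning result is Feldman's simulation of statistical learners [4] in Valiant's model of evolvability [18]. His idea of reducing estimation to threshold tests decided by selection is used below. In that model, however, mutation is a designed algorithm, and selection sees fitness averaged over many examples. Averaged OneMax fitness depends only on the $n$ marginals of $\mu$, so it cannot identify $\mu$.

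## 3 Learning Encodings

Expressivity asks for a genotype with $\|Q_x-\mu\|_\infty<\epsilon$. The following definition asks evolution to produce one.

**Definition 1 (Learning Encoding).** An encoding *learns to precision $\epsilon$ in time $T$* for a given algorithm and lag $\ell$ if
$$\Pr\big[\,\|Q_{x_t}-\mu\|_\infty<\epsilon\,\big]\ge1-\epsilon$$
for every distribution $\mu$ on $Y$, every environment with law $\mu$ and lag $\ell$, every initial genotype, and every $t\ge T$.

The encoding is chosen before $\mu$. Because the guarantee holds at all late times, it rules out lasting forgetting. Because it holds from every genotype, no restart is needed: if an independent new environment replaces the old one, its law is learned within $T$ further generations. When $\mu$ has at most $m$ targets, pointwise error $\epsilon$ implies total variation error at most $m\epsilon$.

## 4 Learning by Mutation and Selection

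This section first shows why two competitors are too few, and then what a third makes possible. Proofs are sketched here and given in full in Appendix A.

### 4.1 Special Case: Two Complementary Targets

In the *random flipping challenge* of [13], each target is independently $y$ or its complement $\bar y$, with equal probability. The solution given there uses two children and the parent. The need for three competitors turns out to be independent of the encoding.

**Theorem 4.1.** *Consider the $(1,\lambda)$-EA with $\lambda\le2$ from any start, or the strict $(1+1)$-EA from a uniformly random start. For every encoding, some instance of the random flipping challenge has adaptation complexity at least $2^{n-1}-1$. For the $(1,\lambda)$-EA with $\lambda\le2$, no encoding learns to precision $1/4$, even with lag $0$.*

*Proof sketch.* Complementing the target reverses every comparison. So the genotype performs a symmetric random walk. ∎

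With three competitors of distinct fitness, the middle one loses under both targets. Success now depends on the siblings, and an encoding can choose the siblings so as to make a measurement.

### 4.2 General Case: Universal Learning

For $S\subseteq[n]$, let $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$. Call $\mu[S]=\mathbb E_\mu\chi_S$ a *moment* of $\mu$.

**Definition 2 (Probe).** A *probe* consists of phenotypes $z_0,z_1,z_2$ and a distribution $C$. Here $C$ is uniform on a list of phenotypes whose length is a power of two and at most $2\lambda$. In a brood made of $z$, $z'$ and $\lambda-2$ independent draws from $C$, let $A_y(z,z')$ be the probability that the first child is selected under target $y$, minus the probability that the second is. The *response* of the probe is
$$c(y)=A_y(z_1,z_0)+A_y(z_2,z_1)+A_y(z_0,z_2).$$
A set $S$ is *$\kappa$-visible* if some probe has $|\hat c(S)|\ge\kappa$, where $\hat c(S)=2^{-n}\sum_yc(y)\chi_S(y)$.

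The next theorem says that evolution can estimate visible moments, retain the estimates, and use them to choose its own genotype–phenotype map. Given a family $\mathcal S$ and a tolerance $\tau$, call $v\in[-1,1]^{\mathcal S}$ *accurate* if $|v_S-\mu[S]|\le\tau$ for all $S\in\mathcal S$.

**Theorem 4.2.** *Fix $\lambda\ge3$ and any shape $F$. Suppose that $\emptyset$ and all members of $\mathcal S$ are $\kappa$-visible. Let $\tau,\epsilon\in(0,1)$, let $\ell\ge0$, and let $N_0$ be a power of two. For each $v\in[-1,1]^{\mathcal S}$, let $E_v$ be an encoding on $N_0$ bits.*

*Then there are $N,T\le\mathrm{poly}(n,|\mathcal S|,N_0,\ell,1/\kappa,1/\tau,1/\epsilon)$ and an encoding $E$ on $N$ bits with the following properties. Each genotype $x$ carries a payload $\pi(x)\in\{0,1\}^{N_0}$ and an estimate $v(x)$. A main block contains at least $(1-\epsilon)N$ loci.*

1. *Flipping a uniformly random locus of the main block flips one uniformly random payload bit, independently of the new estimate.*
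2. *Run the $(1,\lambda)$-EA from any genotype, in any environment with law $\mu$ and lag $\ell$. For each $t\ge T$, the genotype $x_t$ is **trained** with probability at least $1-\epsilon$. This means that every $x$ agreeing with $x_t$ outside the main block has $v(x)$ accurate and $E(x)=E_{v(x)}(\pi(x))$.*

*If the family $E_v$ is computed by a polynomial-size circuit, so is $E$.*

*Proof sketch.* Each comparison of a moment with a threshold gets a *counter*, a block of loci read through its number of ones. In a rarely visited mode, this number selects a position on a closed loop of phenotype distributions built from probes. Selection drives the position around the loop, in a direction given by the outcome of the comparison. The counter therefore drifts up or down. In all other modes it decays neutrally toward half ones. For a long enough counter, the balance point lies far outside the range of random fluctuations. ∎

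If each $E_v$ is a table encoding of a distribution $\nu_v$, the two properties give the following.

> **(∗)** For trained $x$, the distribution $Q_x$ is within total variation $\epsilon$ of a mixture of distributions $\nu_v$ with $v$ accurate.

**Lemma 4.3.** *For OneMax and $\lambda\ge3$, every $S\subseteq[n]$ is $\frac1{2n^2}$-visible.*

*Proof sketch.* A suitable probe responds to a majority vote over $S$. Such votes have inverse-polynomial correlation with the parity of $S$. ∎

**Theorem 4.4 (Universal learning).** *Fix $\lambda\ge3$. For all $n\ge2$, $\ell\ge0$ and $\epsilon\in(0,1)$, some encoding learns to precision $\epsilon$ for the $(1,\lambda)$-EA on OneMax with lag $\ell$. Its genome length, circuit size and learning time are $\mathrm{poly}(n,\ell,1/\epsilon)$.*

*Proof sketch.* A fixed polynomial-size family of moments approximately determines the probability of every prefix of the target. A search through the likely prefixes finds all likely targets and their weights. Put these in a table and apply (∗). ∎

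The $(1,3)$-EA uses as many evaluations per generation as the $(1+2)$-EA of [13]. The change of selection rule is necessary for universality.

**Theorem 4.5.** *For the strict $(1+\lambda)$-EA on OneMax, with any $\lambda$, no encoding of any size learns to precision $\epsilon<1/(20\sqrt n)$ in any finite time. This holds with lag $0$, and even if the designer chooses the initial distribution of genotypes.*

*Proof sketch.* Take two targets that differ in one bit. The information about their frequencies in the sequence of accepted genotypes is bounded in terms of the improvements made on the other bits. There are fewer than $n$ such improvements. ∎

## 5 Adaptation and Generalization

This section turns from matching a distribution to performing well in it. Full proofs are in Appendix C.

### 5.1 Problem Setup

The algorithm is the $(1,\lambda)$-EA with fixed $\lambda\ge3$. With independent targets its genotypes form an irreducible Markov chain, since all children may flip the same bit. The long-run hit frequency is then almost surely a constant.

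### 5.2 Challenge Problems

**Problem 1 (Random Target Challenge).** Targets are independent draws from an unknown $\mu$, and the shape is OneMax.

A parent with mutant distribution $Q$ produces a hit with probability
$$V_\mu(Q)=\sum_y\mu(y)\big(1-(1-Q(y))^\lambda\big).$$
So no encoding exceeds $V^*(\mu)=\max_QV_\mu(Q)$, even if it is designed for $\mu$.

**Theorem 5.1.** *One encoding of size $\mathrm{poly}(n,1/\epsilon)$ has hit probability at least $V^*(\mu)-\epsilon$ on Problem 1, for every $\mu$, every initial genotype, and every generation after the first $\mathrm{poly}(n,1/\epsilon)$.*

If $\mu$ has at most $m$ targets, then $V^*(\mu)\ge1/m$. Taking $\epsilon=1/(2m)$ gives adaptation complexity at most $2m$, whatever the dimension.

**Problem 2 (Modular Flipping Challenge).** A string $y^*$ and a partition of $[n]$ into $k$ modules are hidden. Time is divided into epochs of $p$ generations. In each epoch the target is $y^*$ with a fresh uniformly random set of modules complemented. The shape is OneMax.

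**Theorem 5.2.** *Given $k$ and $\epsilon$, there is $T_0=O(k^3/\epsilon^2)$ such that the following holds for all $n\ge k$ and $p\ge T_0$. One encoding of size $\mathrm{poly}(n,p,1/\epsilon)$ works for all instances of Problem 2 and all initial genotypes. In each epoch that begins after $\mathrm{poly}(n,p,1/\epsilon)$ generations, it hits the target within $T_0$ generations with probability at least $1-\epsilon$.*

*In contrast, for uniformly random $y^*$, any encoding hits within the first $t\le p$ generations of the first epoch with probability at most $2\lambda^t2^{-n}$.*

*Proof sketch.* Pairwise moments reveal the modules. The encoding $E_v$ gives each module one switch. ∎

For example, take $k=\lceil\log_2^2n\rceil$, constant $\epsilon$ and $p=n$. Training reduces the time to reach a target from $\Omega(n)$ to $O(\log^6n)$. At any given polynomial time, the current target has appeared in an earlier epoch with probability only $o(1)$.

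**Problem 3 (Lexicographic Target Challenge).** Targets are independent and uniform on an unknown set of at most $m$ strings. The shape is **BinVal**: $f_y(z)=\sum_i2^{n-i}\mathbf 1[z_i=y_i]$.

**Theorem 5.3.** *Let $d=\lfloor(\lambda-1)/2\rfloor$ and $D=\min\{n,m^{1/d}\}$. Let $\mathcal A$ be the infimum, over all encodings, of the worst-case adaptation complexity on Problem 3. Then*
$$D/4-1-\log_2\lambda\;\le\;\log_2(1+\mathcal A)\;\le\;dD+4 .$$

*Proof sketch.* Selection among $\lambda$ children reads at most $\lambda-1$ bits of the target, so it cannot distinguish the cosets of a dual BCH code. Conversely, moments of order at most $2d$ confine the targets to a set of $2^{O(D)}$ candidates. ∎

Thus a polynomial adaptation complexity allows $\Theta(\log n)$ targets with three or four offspring, $\Theta(\log^2n)$ with five or six, and so on. Under OneMax, three offspring already allow polynomially many.

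### 5.3 Extensions

Theorem 4.2 places no restriction on how $E_v$ depends on $v$. Any design procedure that works from a fixed list of visible moments can therefore be handed over to evolution. For a new fitness shape, the task is to find out which moments are visible.

## 6 Discussion and Future Work

*Biological Interpretation.* In this construction the environment affects the genome only through the choice of a surviving child. Memory is a slight excess of ones or zeros across many loci, maintained by a balance of mutation and selection. No individual locus is conserved. The theorems show that this mechanism suffices, and make no claim that organisms use it.

*Theory.* Theorem 4.5 uses strict acceptance. Elitist algorithms that accept ties remain open, as do populations with crossover. It is also open how small the degrees of the polynomials can be made.

*Practice.* The encoding is built with knowledge of the fitness shape and a bound on the lag, and its decoder is fixed. Whether ordinary neural network or program encodings learn in a comparable way is a separate question.

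*Open-ended Evolution.* A genome of fixed length can learn one environment after another without restarts, but its precision is fixed in advance. A growing genome might improve its precision without limit.

## 7 Conclusion

For bit-matching targets, the mutant distributions promised by expressivity are reachable. Under one polynomial-size encoding, point mutation and selection among three children find them in polynomial time and maintain them indefinitely. Selection between two children cannot do so, and strict elitism limits the attainable precision.

## A Proofs for Section 4

### Proof of Theorem 4.1

Since $f_{\bar y}=n-f_y$, each of two given phenotypes of different fitness wins with probability $1/2$. In the $(1,2)$-EA this also holds for ties. So for $\lambda\le2$ the genotype of the $(1,\lambda)$-EA is a simple random walk on the cube, whatever $y$ is. Its stationary law is uniform, and its long-run frequencies do not depend on the start.

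In the strict $(1+1)$-EA, a move to a given neighbour has probability $1/(2N)$ if the two fitness values differ, and $0$ otherwise. This kernel is symmetric, so a uniform start remains uniform.

It therefore suffices to consider at most two uniformly distributed genotypes per generation, independent of the current target. One of the $2^{n-1}$ complementary pairs contains the phenotype of a uniform genotype with probability at most $2^{1-n}$. For this pair, $\mathbb E\phi\le2\cdot\frac12\cdot2^{1-n}$. Jensen's inequality gives $\mathbb E[1/\phi-1]\ge2^{n-1}-1$.

Two different pairs give laws at sup-distance $1/2$. For the $(1,\lambda)$-EA with $\lambda\le2$ they give the same law of $x_t$. The two success events of Definition 1 are disjoint when $\epsilon=1/4$, so they cannot both have probability $3/4$. ∎

### Proof of Theorem 4.2

Steps 1–3 construct the encoding without reference to $\mu$. Steps 4–6 analyze it. Implicit constants depend only on $\lambda$.

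**Step 1: From moments to tests.** A *test* is a list of probes. Its *score* $\psi$ is the sum of $\mathbb E_\mu c$ over the list.

Responses satisfy $|c|\le3$. Exchanging $z_1$ and $z_2$ negates the response. Adding $o\in Y$ to all phenotypes of a probe, including those in $C$, changes the response to $c(y\oplus o)$. For uniform $o$,
$$\mathbb E_o[\chi_S(o)c(y\oplus o)]=\hat c(S)\chi_S(y).$$

Suppose $|\hat c(S)|\ge\kappa$ and $|a|\le\Lambda$, and put $k_0=\lceil\Lambda/\kappa\rceil$. Take $\lceil|a/\hat c(S)|\rceil\le k_0$ independent random shifts of the probe. Negate those for which $a\hat c(S)\chi_S(o)<0$. The expected total response is within $3$ of $a\chi_S(y)$. By Hoeffding's inequality, a further deviation of $6\sqrt{nk_0}$ has probability at most $2e^{-2n}$ for each $y$. By a union bound, some list approximates $a\chi_S$ within $3+6\sqrt{nk_0}$ on all of $Y$.

Let $g$ range over the points $-1,-1+\tau/2,-1+\tau,\ldots$ in $[-1,1]$. For each $S\in\mathcal S$ and each $g$, form a test by joining the lists for $\Lambda\chi_S$ and $-\Lambda g\chi_\emptyset$. For every $\mu$, its score is within $6+12\sqrt{nk_0}$ of $\Lambda(\mu[S]-g)$. With $\Lambda$ a large multiple of $n/(\kappa\tau^2)$,
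$$\mu[S]\ge g+\tau/2\ \Rightarrow\ \psi\ge1,\qquad \mu[S]\le g-\tau/2\ \Rightarrow\ \psi\le-1 .$$
There are $K=O(|\mathcal S|/\tau)$ tests, each with at most $k=2k_0$ probes.

Given one sign for each test, define $v_S$ as the largest $g$ whose test has sign $+$, or $-1$ if there is none. Call the signs *correct* if they are $+$ whenever $\psi\ge1$ and $-$ whenever $\psi\le-1$. By the two implications, correct signs give an accurate $v$.

**Step 2: From tests to loops.** Let $W(Q_1,\dots,Q_\lambda)$ be $\lambda$ times the probability that the first child is selected, when the children have independent phenotypes with laws $Q_i$ and the target has law $\mu$. This function is multilinear and symmetric in its last $\lambda-1$ arguments. It takes values in $[0,\lambda]$ on distributions. Write $W(Q';Q)=W(Q',Q,\dots,Q)$. By symmetry $W(Q;Q)=1$, and hence
$$|W(Q';Q)-1|\le\lambda\, d_{\rm TV}(Q,Q').\tag{1}$$

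Let $q$ be the least power of two with $q\ge2\lambda$. Let $\eta\le1/q$ be a power of two of order $1/k$, with a sufficiently small constant. For a probe, put
$$B_i=C+\eta D_i,\qquad D_i=\delta_{z_i}-C\qquad(i\in\mathbb Z_3),$$
where $\delta_z$ is the point mass at $z$. The *excursion* of the probe goes from $\delta_{0^n}$ to $B_0$ in $q$ equal steps. It then visits $B_1,B_2,B_0$, and retraces the $q$ steps back.

Joining the excursions of a test gives a cyclic sequence of distributions $(P_r)$, its *loop*. All loops have length at most $L=O(k)$. All their probabilities are multiples of $1/R$, where $R=q^2/\eta$. Define
$$u_r=W(P_{r+1};P_r),\qquad d_r=W(P_{r-1};P_r).$$
By (1), these rates lie in $[1/2,3/2]$.

**Claim.** *There is $\zeta=\Theta(k^{-3})$, with $\zeta\le1$, such that the following holds. If $\psi\ge1$, there are periodic weights $\Delta_r=\Theta(1)$ of mean one with*
$$u_r\Delta_r-d_r\Delta_{r-1}\ge\zeta\quad\text{for all }r.\tag{2}$$
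*If $\psi\le-1$, the same holds for the reversed loop.*

To prove this, consider the cycle affinity $\Gamma=\sum_r\ln(u_r/d_{r+1})$, as in [17]. Retraced steps cancel, so only the triangles contribute. Put $b(D,D')=W(D,D',C,\dots,C)$. Multilinearity gives
$$W(B_j;B_i)=1+\eta W(D_j-D_i;C)+(\lambda-1)\eta^2b(D_j-D_i,D_i)+O(\eta^3).$$
In the logarithm of the following ratio, the squares of the first-order terms cancel:
$$\ln\frac{W(B_j;B_i)}{W(B_i;B_j)}=2\eta W(D_j-D_i;C)+(\lambda-1)\eta^2b(D_j-D_i,D_i+D_j)+O(\eta^3).$$
Sum this over $i\in\mathbb Z_3$ with $j=i+1$. The first-order terms telescope, and so do the terms $b(D_j,D_j)-b(D_i,D_i)$. In the remaining sum of $b(D_j,D_i)-b(D_i,D_j)$, the terms involving the $-C$ in $D_i$ or $D_j$ also telescope. What is left is
$$\sum_i\big(b(\delta_{z_{i+1}},\delta_{z_i})-b(\delta_{z_i},\delta_{z_{i+1}})\big)=\lambda\,\mathbb E_\mu c .$$
Thus $\Gamma=\lambda(\lambda-1)\eta^2\psi+O(k\eta^3)$. This is at least $\eta^2$ when $\psi\ge1$.

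All partial sums of $\Gamma$ are $O(1)$. Indeed, complete excursions contribute $O(k\eta^2)$ in total, and an incomplete one has $O(1)$ steps. With $L'\le L$ the length of the loop, define
$$\Delta_r=e^{\Gamma/L'}(d_r/u_r)\Delta_{r-1}.$$
This sequence has period $L'$. By the bound on partial sums, its terms are within constant factors of one another. Normalize their mean to one. The left side of (2) equals $d_r\Delta_{r-1}(e^{\Gamma/L'}-1)=\Omega(\eta^2/L)$. Reversing the loop negates every probe, which gives the second assertion. This proves the claim.

**Step 3: The encoding.** Let $c_0>0$ be a sufficiently small constant. Choose powers of two $h,\rho,\beta,J,\omega$ in this order, each within a factor of two of its bound:
$$h\ge\frac{\ell+1}{c_0\zeta},\quad \rho\le\frac{c_0\epsilon\zeta}{Kh},\quad \beta\le\frac{c_0\rho\zeta}{L},\quad J\ge\frac{4\lambda K}{\epsilon}\Big(\frac2\beta\Big)^{\lambda},\quad \omega\le\frac{\alpha}{12R^2N_0},$$
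where $\alpha=(\beta/J)^\lambda$. Let $M$ be a large power of two, fixed in Step 5. Put $N=M/\rho$ and $H=\omega M$, and require $\beta N\ge J$ and $H\ge L+3$. The genome has three parts.

- There are $K$ **counters** of $M$ loci each. The *weight* $w_j$ is the number of ones in counter $j$.
- There is a **mode register** of $\beta N$ loci with $J$ values. Of these values, $K$ are *test modes*, named $1,\dots,K$. The others are *expression modes*.
- The remaining loci form the **main block**. It is a register with $HR^2$ values, read as a *seed* $(\theta,\sigma_0,\sigma_1)$. Here $\sigma_0,\sigma_1\in[R]$, and $\theta$ is one of the $H$ half-integers nearest $M/2$. Each locus also has an index in $[N_0]$, and each pair of label and index occurs equally often. Payload bit $i$ is the parity of the loci with index $i$.

The last labelling exists because the size of the main block is a multiple of $\beta N$, and the power of two $HR^2N_0$ is at most $\beta N$. A mutation misses the main block with probability
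$$\delta=K\rho+\beta\le2c_0\epsilon\zeta/h\le\min\{\epsilon,1/(2\lambda)\}.$$

The estimate $v(x)$ is computed from the signs of $w_j-\theta$ as in Step 1. The phenotype is defined as follows.

- In an expression mode, $E(x)=E_{v(x)}(\pi(x))$.
- In test mode $j$, take the distribution $P_{w_j}$ on loop $j$, with the subscript read cyclically. Write it as a table of $R$ phenotypes. Then $E(x)$ is entry $\sigma_p$, where $p=\sum_iw_i\bmod2$. Call $\sigma_{1-p}$ *dormant*.

A random flip in the main block makes the seed uniform and independently flips a uniform payload bit. This proves property 1. The statement about circuits is also immediate.

**Step 4: Drift of one counter.** Fix a test $j$ with $\psi\ge1$. From now on, write $w_t$ for its weight in $x_t$, and $\theta_t$ for the threshold in $x_t$. Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and $y_0,\dots,y_t$.

Define $G$ by $G(w+1)-G(w)=\Delta_w$. The weights are positive and have mean one, so the additive constant can be chosen to give $2\le G(w)-w\le L+2$. Put
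$$\bar G_t=\frac1h\sum_{s=1}^h\mathbb E[G(w_{t+s})\mid\mathcal F_t],\qquad 
\Phi_t=\begin{cases}\bar G_t&\text{if $x_t$ is in mode $j$,}\\ w_t&\text{otherwise.}\end{cases}$$
The weight changes with probability at most $\lambda\rho$ per generation. Therefore $|\bar G_t-G(w_t)|=O(h\rho)\le1$, and
$$1\le\bar G_t-w_t\le L+3,\qquad|\Phi_{t+1}-\Phi_t|\le L+4.\tag{3}$$
Call time $t$ *bad* if $|w_t-\theta_t|<1$. The goal of this step is to show that
$$w_t\le M/2+3H\quad\Rightarrow\quad\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\ge\alpha/2-\mathbf 1[t\text{ bad}].\tag{4}$$

*Case 1: $x_t$ is not in mode $j$.* With probability $\alpha$, all children mutate into mode $j$. By (3), entering that mode adds at least $1$ to $\Phi$.

Suppose $t$ is not bad. Then $w_t-1$ and $w_t+1$ lie on the same side of $\theta_t$, so all mutations of counter $j$ give the same phenotype. Given that such a child is selected, its flipped locus is uniform in the counter. The expected change of weight is then $1-2w_t/M\ge-6\omega\ge-\alpha/2$. If $t$ is bad, the change is at least $-1$. This gives (4).

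*Case 2: $x_t$ is in mode $j$.* The mode changes with probability at most $\lambda\beta$. By (3), the drift is at least
$$\frac1h\sum_{s=1}^h\mathbb E[G(w_{t+s+1})-G(w_{t+s})\mid\mathcal F_t]-\lambda\beta(L+3).\tag{5}$$

Fix $s\in[h]$. The corresponding increment vanishes unless a child of generation $t+s$ mutates counter $j$. Let $\mathcal E$ be the event that exactly one does, and that all other children of generations $t,\dots,t+s$ mutate the main block. This event is independent of $\mathcal F_t$ and of the targets. It has probability $\lambda\rho(1-O(h\delta))$. The other ways to obtain a nonzero increment have total probability $O(\rho h\delta)$.

Condition on $\mathcal E$, and write $r=w_t$. The parent $x_{t+s}$ has mode $j$ and weight $r$. Its $\lambda-1$ main-block children have independent phenotypes with law $P_r$. The remaining child has weight $r+1$ with probability $1-r/M$, and weight $r-1$ otherwise.

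This child has changed the parity $p$, so it reads the parent's dormant index. That index was redrawn in generation $t+s-1$ and had no effect on selection there. It is therefore uniform, and independent of the targets and of the mutations in generation $t+s$. So the child's phenotype is a fresh draw from $P_{r\pm1}$.

Term $s$ of (5) thus equals
$$\rho\Big[\Big(1-\frac rM\Big)u_r^{(s)}\Delta_r-\frac rM\,d_r^{(s)}\Delta_{r-1}\Big]+O(\rho h\delta).$$
The superscript means that $\mu$ is replaced by the law of $y_{t+s}$ given $y_0,\dots,y_t$. The rates are linear in this law. Their averages over $s$ are therefore within $\lambda\ell/h$ of $u_r$ and $d_r$. Using (2) and $r/M\le1/2+3\omega$, expression (5) is at least
$$\rho\big[\zeta/2-O(\omega+\ell/h+h\delta)\big]-\lambda\beta(L+3)\ \ge\ \rho\zeta/4\ \ge\ \alpha ,$$
because every error term is $O(c_0\rho\zeta)$. This proves (4).

**Step 5: The counter reaches the correct side and stays there.** First, bad times are rare. Suppose $t$ is bad, and $x_{t-i}$ is the most recent selected main-block mutant. Its threshold was within $i+1$ of its weight. The brood that produced it contains such a child with probability at most $\lambda(2i+2)/H$. Each of the next $i$ broods must contain a mutation outside the main block, which independently has probability at most $\lambda\delta\le1/2$. Allowing also for no main-block mutant having been selected,
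$$\Pr[t\text{ bad}]\le\frac\lambda H\sum_{i\ge0}(2i+2)2^{-i}+2^{-t}\le\frac{9\lambda}H\qquad\text{for }t\ge t_0=\log_2H .$$

Let $Z_t=(M/2+3H-\Phi_t)_+$, which lies in $[0,M]$. If $Z_t>0$, the hypothesis of (4) holds. Combine (3) and (4) with the inequality $(a-b)_+^2\le a_+^2-2a_+b+b^2$. For $t\ge t_0$ this gives
$$\mathbb EZ_{t+1}^2\le\mathbb EZ_t^2-\alpha\,\mathbb EZ_t+2M\Pr[t\text{ bad}]+(L+4)^2\le\Big(1-\frac\alpha M\Big)\mathbb EZ_t^2+U .$$
Here $U=18\lambda/\omega+(L+4)^2$ does not depend on $M$. Hence $\mathbb EZ_t^2\le M^2e^{-\alpha(t-t_0)/M}+UM/\alpha$.

If $w_t<M/2+H$, then $Z_t\ge2H-L-3\ge H$. By Markov's inequality,
$$\Pr[w_t<M/2+H]\le\omega^{-2}e^{-\alpha(t-t_0)/M}+\frac{U}{\alpha\omega^2M}.$$
Choose $M\ge4KU/(\epsilon\alpha\omega^2)$. The bound is then at most $\epsilon/(2K)$ for all $t\ge t_0+(M/\alpha)\ln(4K/(\epsilon\omega^2))$.

For a test with $\psi\le-1$, apply Steps 4 and 5 to $M-w_t$, which runs through the reversed loop. This gives the same bound for $\Pr[w_t>M/2-H]$.

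**Step 6: Test modes are rare.** From a test mode, all children enter expression modes with probability at least $(\beta/2)^\lambda$. From an expression mode, some child enters a test mode with probability at most $\lambda K/J$. So $x_t$ is in a test mode with probability at most
$$e^{-t(\beta/2)^\lambda}+\lambda K(2/\beta)^\lambda/J .$$
This is at most $\epsilon/2$ once $t\ge(2/\beta)^\lambda\ln(4/\epsilon)$.

Let $T$ be the larger of the times in Steps 5 and 6, and let $t\ge T$. With probability at least $1-\epsilon$, the genotype $x_t$ is in an expression mode, and every counter with $|\psi|\ge1$ is at least $H$ from $M/2$ on the correct side. The signs are then correct for every value of $\theta$, so $x_t$ is trained. Each parameter was chosen polynomial in the preceding ones, which gives the bounds on $N$ and $T$. ∎

### Proof of Lemma 4.3

Suppose $|S|=q+1\ge2$, and choose $i\in S$. Take $z_0=0^n$ and $C=\delta_{z_0}$. Let $z_1$ and $z_2$ be the indicator vectors of $S\setminus\{i\}$ and $S$. Put $\xi_l=2y_l-1$ and $X=\sum_{l\in S\setminus\{i\}}\xi_l$. Relative to $z_0$, the fitness values of $z_1$ and $z_2$ are $X$ and $X+\xi_i$.

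The quantity $A_y(z,z_0)$ equals $1$, $0$ or $-1/(\lambda-1)$, according as $z$ is fitter than, as fit as, or less fit than $z_0$. Since $X$ and $X+\xi_i$ are consecutive integers, there are three cases.

- If both are positive, then $c=1+\xi_i-1=\xi_i$.
- If both are negative, then $A_y(z_2,z_1)=0$, because the brood contains a copy of $z_0$. The other two terms cancel.
- If one is zero, its phenotype is interchangeable with $z_0$, and again $c=0$.

So $c=\xi_i\mathbf 1[X>0,\ X+\xi_i>0]$. For uniform $y$, averaging over $\xi_i$ gives
$$|\hat c(S)|=\tfrac12\Big|\mathbb E\Big[\big(\mathbf 1[X\ge1]+\mathbf 1[X\ge2]\big)\prod_{l\in S\setminus\{i\}}\xi_l\Big]\Big| .$$
By the identity $\sum_{j\ge a}(-1)^j\binom qj=(-1)^a\binom{q-1}{a-1}$, this equals
$$2^{-q}\binom{q-1}{q/2}\quad(q\text{ even}),\qquad\frac{2^{-q}}{q+1}\binom{q-1}{(q-1)/2}\quad(q\text{ odd}).$$
Each of these binomial coefficients is the largest in its row, so it is at least $2^{q-1}/q$. Hence $|\hat c(S)|\ge1/(2q(q+1))\ge1/(2n^2)$.

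For a pair $\{i,l\}$ the response is $\mathbf 1[y_i=y_l=1]$. Its coefficients on $\emptyset$, $\{i\}$ and $\{l\}$ have absolute value $1/4$. This covers $|S|\le1$. ∎

### Proof of Theorem 4.4

The decoder is the prefix search of [5, 11], run on a small-bias family [14]. Let $\tau\le\epsilon/20$ be a power of two of order $\epsilon$. By Hoeffding's inequality and a union bound, there is a list $\mathcal B$ of $O(n/\tau^2)$ subsets of $[n]$ such that
$$|\operatorname{avg}_{S\in\mathcal B}\chi_S(y)|\le\tau\qquad\text{for all }y\ne0^n.$$
Let $\mathcal S=\{S\cap[i]:S\in\mathcal B,\ i\le n\}$. For a prefix $a\in\{0,1\}^i$, put
$$\tilde p(a)=\operatorname{avg}_{S\in\mathcal B}\ v_{S\cap[i]}\,\chi_{S\cap[i]}(a).$$
With exact moments in place of $v$, this is $\mathbb E_\mu\operatorname{avg}_S\chi_{S\cap[i]}(y_{\le i}\oplus a)$. The inner average is $1$ if $y$ begins with $a$, and at most $\tau$ in absolute value otherwise. So for accurate $v$, the estimate $\tilde p(a)$ is within $2\tau$ of the probability of the prefix $a$.

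Extend prefixes one bit at a time, keeping those with $\tilde p\ge3\tau$. For accurate $v$, at most $1/\tau$ prefixes of each length are kept, and every $y$ with $\mu(y)\ge5\tau$ survives. Give each surviving $y$ the mass $\tilde p(y)-2\tau$, rounded down to a multiple of $\tau$. Give all other points mass zero. These masses $\nu_0$ satisfy $0\le\mu(y)-\nu_0(y)\le5\tau$ for every $y$.

Spread the missing mass evenly over a fixed set of $\min\{2^n,1/\tau\}$ points. Each point receives at most $\tau$ if there are $1/\tau$ points. It receives at most $5\tau$ if the set is all of $Y$. The resulting distribution $\nu_v$ satisfies
$$\|\nu_v-\mu\|_\infty\le5\tau.\tag{6}$$
It has at most $2/\tau$ atoms, and its probabilities are multiples of $\tau^2$. If an inaccurate $v$ causes too many prefixes or too much mass, use a fixed point mass instead. The computation takes polynomial time.

Let $E_v$ be the table encoding of $\nu_v$ on $\tau^{-2}$ bits. Apply Theorem 4.2 with error $\epsilon/2$, using Lemma 4.3. Inequality (6) is preserved by mixtures. By (∗), every trained $x$ has $\|Q_x-\mu\|_\infty\le5\tau+\epsilon/2<\epsilon$. ∎

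### Proof of Theorem 4.5

Let $\mu_a$ put mass $a$ on $10^{n-1}$ and mass $1-a$ on $0^n$. Compare independent draws from $\mu_a$ and from $\mu_{a'}$, where $a=1/2$ and $a'=1/2+2\epsilon$. Put $\gamma=\ln(a'/(1-a'))$. Since $\epsilon<1/20$, it follows that $\gamma\le9\epsilon<1$.

The *level* of a genotype is the number of zeros in positions $2,\dots,n$ of its phenotype. Call a generation *agreeing* if the parent's phenotype and the target have the same first bit. A strict improvement never lowers the level, and in an agreeing generation it raises the level. So fewer than $n$ replacements occur in agreeing generations.

Record the initial genotype and the successive replacements, noting for each whether its generation was agreeing. Given the parent and this type, the law of the new genotype is the same for $a$ and $a'$. If the next replacement is agreeing with probability $r$ under $a$, its odds under $a'$ are multiplied by $e^{s}$, where $s=\pm\gamma$. The Kullback–Leibler divergence of this step is
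$$\ln(1-r+re^s)-rs\le r(e^s-1-s)\le r\gamma^2 .$$
The expected sum of the values $r$ is the expected number of agreeing replacements. By the chain rule, the two laws of the whole record have divergence at most $n\gamma^2$. By Pinsker's inequality, they are within $\gamma\sqrt{n/2}$ in total variation.

The two Markov chains have the same closed classes, and the record determines which one is entered. On a closed class the level is constant, so all replacements there are disagreeing. Passing from $a$ to $a'$ therefore multiplies all probabilities of leaving a given state by a common factor, either $2a'$ or $2(1-a')$. The two stationary laws on the class then have ratio within $e^{\pm\gamma}$. Their total variation distance is at most $\gamma$.

The time-averaged laws of $x_t$ thus have limits at distance at most
$$\gamma(\sqrt{n/2}+1)\le18\epsilon\sqrt n<0.9.$$
But the sets of genotypes that approximate $\mu_a$ and $\mu_{a'}$ to precision $\epsilon$ are disjoint. Learning both would force distance at least $1-2\epsilon>0.9$. ∎

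## B The $(1,\lambda)$-Evolutionary Algorithm

```
x ← any genotype
for t = 0, 1, 2, ...
    for i = 1, ..., λ
        x(i) ← x with one uniformly random bit flipped
    x ← a child x(i) whose phenotype E(x(i)) is fittest under target y_t
        (ties broken uniformly)
```

## C Proofs for Section 5

### Proof of Theorem 5.1

Compute $\nu_v$ as in the proof of Theorem 4.4, now with $\tau\le\epsilon/(24\lambda)$. Let $\nu_v^*$ maximize $V_{\nu_v}$ among distributions on the support of $\nu_v$ whose probabilities are multiples of $\tau^2$. The objective is separable and concave, so greedy allocation finds $\nu_v^*$.

The function $V_\mu$ is concave and $\lambda$-Lipschitz in total variation. Also, $\sum_y(1-(1-Q(y))^\lambda)\le\lambda$. For accurate $v$, inequality (6) therefore gives $|V_\mu(Q)-V_{\nu_v}(Q)|\le5\lambda\tau$ for every $Q$.

An unrestricted maximizer of $V_{\nu_v}$ can be taken on the at most $2/\tau$ atoms of $\nu_v$. Rounding it to multiples of $\tau^2$ moves mass at most $2\tau$. Together these bounds give $V_\mu(\nu_v^*)\ge V^*(\mu)-12\lambda\tau$.

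Apply Theorem 4.2 to the table encodings of the $\nu_v^*$, with error $\epsilon'=\epsilon/(4\lambda)$. The target $y_t$ is independent of $x_t$. By (∗) and concavity, the hit probability is at least
$$V^*(\mu)-12\lambda\tau-\lambda\epsilon'-\epsilon'\ge V^*(\mu)-\epsilon. \qquad ∎$$

### Proof of Theorem 5.2

The environment has lag $2p$. The moment $\mu[\{i,j\}]$ equals $\chi_{\{i,j\}}(y^*)$ if $i$ and $j$ lie in the same module, and $0$ otherwise. Let $\mathcal S$ consist of all pairs, and let $\tau=1/3$. An accurate $v$ determines the partition. It also determines the unique possible target $y^\circ$ whose first bit in each module is zero.

Let $N_0$ be the least power of two with $N_0\ge5k^2/\epsilon$, and let $T_0=\lceil4kN_0/\epsilon\rceil$. In $E_v$, the first $k$ bits specify which modules of $y^\circ$ are complemented, with modules ordered by their least elements. The other bits are silent. All accurate $v$ give the same $E_v$.

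Apply Theorem 4.2 with error $\epsilon/(8\lambda T_0)$. Except with probability $\epsilon/4$, the parent is trained at the start of the epoch and all mutations of the next $T_0$ generations fall in the main block. Conditioned on this, the payload follows the $(1,\lambda)$-EA with encoding $E_v$.

Call a generation *risky* if no child flips a silent bit. The probability that one of the $T_0$ generations is risky is at most
$$T_0(k/N_0)^3\le\frac{5k^4}{\epsilon N_0^2}\le\frac\epsilon4.$$
In any other generation the number of wrong modules does not increase. It decreases whenever some child repairs a wrong module. While a wrong module exists, this has probability at least $1/N_0$. So the expected time until a hit or a risky generation is at most $kN_0$. This time exceeds $T_0$ with probability at most $\epsilon/4$. The total failure probability is below $\epsilon$.

For the lower bound, fix the initial genotype and the loci flipped in every child. Over all possible selections, the first $t$ generations can evaluate at most $\lambda+\dots+\lambda^t\le2\lambda^t$ phenotypes. The first target is uniform and independent of this set. ∎

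### Proof of Theorem 5.3

Two published facts are used.

- **(F1)** [1] For $r\ge2$, there is a linear subspace of $\mathbb F_2^{2^r-1}$ with at most $2^{rd+1}$ elements on which any set of at most $2d+1$ coordinates is uniformly distributed.
- **(F2)** [3, 9]; see also [6, Corollary 1.4]. On a subset of the Boolean cube with at least $2^k$ points, the $\mathbb F_2$-polynomials of degree at most $d$ span a space of dimension at least $\sum_{i\le d}\binom ki$.

Fact (F2) also holds over $\mathbb R$, since the real rank of a 0/1 matrix is at least its rank over $\mathbb F_2$.

*Lower bound.* Assume $D>8$, since otherwise the bound is trivial. Let $r$ be largest with $2^{rd+1}\le m$. Then $2^r>m^{1/d}/4$, so $r\ge2$. Put $n'=\min\{n,2^r-1\}$, which is at least $D/4-1$.

Restrict the subspace in (F1) to $n'$ coordinates. As target sets, take its cosets in $\mathbb F_2^{n'}$, padded with zeros. Each has at most $m$ elements. All of them have the same marginals on any $\lambda-1\le2d+1$ coordinates.

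The fittest of $\lambda$ phenotypes under BinVal can be found by reading at most $\lambda-1$ target bits. Read the first position where the remaining phenotypes disagree, discard those that are wrong there, and repeat. So the genotype chain has the same transition matrix for every coset.

The stationary law $\bar Q$ of a child's phenotype is therefore also the same for every coset. Some coset $Z$ has $\bar Q(Z)\le|Z|2^{-n'}$. Its hit frequency is at most $\lambda\bar Q(Z)/|Z|\le\lambda2^{-n'}$. This proves the lower bound.

*Visible moments.* Let $e_i$ be the $i$th unit vector. Let $S=\{s_1<\dots<s_q\}\subseteq\{2,\dots,n\}$, with $1\le q\le\lambda-1$. Take $z_0=0^n$, $z_1=e_{s_q}$ and $z_2=e_1$. Let $C$ be uniform on the list $e_1,e_{s_1},\dots,e_{s_{q-1}}$, padded with copies of $e_1$ to the next power of two.

The phenotype $z_2$ and every member of this list differ from both $z_0$ and $z_1$ before position $s_q$. Each therefore compares in the same way with both. So $A_y(z_2,z_1)+A_y(z_0,z_2)=0$, and
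$$c(y)=A_y(z_1,z_0)=-\chi_{\{s_q\}}(y)\Big(\sum_iC(e_i)\frac{1+\chi_{\{i\}}(y)}2\Big)^{\lambda-2}.$$
All terms in the expansion have coefficients of the same sign, and $q-1\le\lambda-2$. Hence $|\hat c(S)|\ge(4\lambda)^{-\lambda}$.

For the empty set, use $(z_0,z_1,z_2)=(0^n,e_2,e_1)$ and $C=\delta_{0^n}$. For $y_1y_2=11,10,01,00$, the response is $1,-\frac1{\lambda-1},\frac1{\lambda-1},0$ respectively. So $\hat c(\emptyset)=1/4$.

*Upper bound.* Let $\mathcal S$ consist of the subsets of $\{2,\dots,n\}$ of size at most $2d$. These are visible, because $2d\le\lambda-1$. Take $\tau=1/(3m^2)$. The moments are fractions with denominator at most $m$, so an accurate $v$ determines them exactly.

Let $\varphi(z)$ be the vector of all $\chi_S(z)$ with $S\subseteq\{2,\dots,n\}$ and $|S|\le d$. The moments determine the matrix $\mathbb E_\mu[\varphi\varphi^{\mathsf T}]$. Its range is the span of the vectors $\varphi(y)$ over the targets, and has dimension at most $m$.

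Let $Z$ be the set of $z\in Y$ with $\varphi(z)$ in this range. It contains every target. Its projection $Z'$ to coordinates $2,\dots,n$ is a degree-$d$ closure in the sense of [15], and $|Z|=2|Z'|$. If $|Z'|\ge2^k$, then (F2) gives $m\ge(k/d)^d$. Therefore
$$|Z|\le\min\{2^n,\,2^{dm^{1/d}+2}\}\le2^{dD+2}.$$

Let $E_v$ be a table encoding of length $N_0=2^{\lceil dD\rceil+2}$ that lists every member of $Z$. Apply Theorem 4.2 with error $1/4$. By (∗), every late generation is a hit with probability at least $(3/4)^2/N_0\ge1/(2N_0)$. Hence $1+\mathcal A\le2N_0\le2^{dD+4}$. ∎
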